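# Rank-Breaking without a Spectral Gap: the Average-Case Error on Every Comparison Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for learning the Plackett–Luce model deteriorate when the comparison graph is poorly connected. Yet Khetan and Oh observed that, for utilities drawn uniformly from an interval, the error of rank-breaking does not grow with the number of items, even on a chain. We determine this average-case error up to constant factors, for every comparison graph and every sample size, when the offered sets have bounded size. It is given by the solution of the equation $\varepsilon_i^2=[(L+\mathrm{diag}(1/\varepsilon))^{-1}]_{ii}$, where $L$ is the graph Laplacian. Rank-breaking attains this error with no regularization other than the constraint on the dynamic range, and no estimator does better. On a long chain of $d$ items with $m$ users per link, the mean squared error is of order $m^{-2/3}$, whereas the Cramér–Rao bound for unbiased estimators is of order $d/m$.

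## 1 Introduction

The accuracy of rank aggregation depends on which items are compared with which. Existing analyses express this dependence through the spectral gap of a comparison graph, or through its effective resistances. Both predict that a long chain of comparisons is a very poor design, because errors accumulate along it.

Khetan and Oh [1, Section 4.1 and Figure 7] tested this prediction for their rank-breaking estimator. They saw the predicted growth on chains and barbells for specially constructed utilities. With independent uniform utilities, the error per item stayed flat as the number of items went from 129 to 2049, and the chain was the worst design. Their theory does not cover this observation. We ask what governs the error when the utilities are random, and whether rank-breaking is then optimal.

**Problem formulation.** There are $d$ items, whose utilities $\theta^*_1,\dots,\theta^*_d$ are independent and uniform on $[-b,b]$. User $j\in[n]$ is offered a set $S_j$ of size $\kappa_j$, where $2\le\kappa_j\le\kappa$. Given $\theta^*$, the users independently draw rankings $\sigma_j:[\kappa_j]\to S_j$ from the Plackett–Luce (PL) model. That is, positions are filled from the top, and each remaining item $i$ is chosen with probability proportional to $e^{\theta_i^*}$.

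User $j$ has $\ell_j\ge1$ *separator* positions $1\le p_{j,1}<\dots<p_{j,\ell_j}<\kappa_j$. She reports the items at these positions and the unordered groups into which they divide the other items. The sets and positions are fixed in advance and are otherwise arbitrary. Pairwise comparisons, top-$\ell$ lists and complete rankings are special cases.

**Rank-breaking.** Each separator is compared with every item below it, and the comparisons are treated as independent. With the weights of [1], the objective is

$$
\mathcal L_{\rm RB}(\theta)=-\sum_{j=1}^n\sum_{a=1}^{\ell_j}\frac1{\kappa_j-p_{j,a}}\sum_{p>p_{j,a}}\log\Big(1+e^{\theta_{\sigma_j(p)}-\theta_{\sigma_j(p_{j,a})}}\Big).
$$

**Algorithm.** We study any measurable choice of

$$
\widehat\theta\in\arg\max_{\theta\in[-B,B]^d}\mathcal L_{\rm RB}(\theta).\tag{1}
$$

The main case is $B=b$. For pairwise comparisons, (1) is the constrained maximum likelihood estimator of the Bradley–Terry model. The program in [1] also imposes $\sum_i\theta_i=0$. We omit this constraint because independent utilities do not satisfy it, and return to it in Section 3.3.

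**Contributions.** We associate with each comparison graph a vector $\varepsilon$. We show that (1) has expected squared error $O(\sum_i\varepsilon_i^2)$ and expected absolute error $O(\sum_i\varepsilon_i)$ (Theorem 3), and that no estimator improves on either order (Theorem 4). There are no logarithmic factors, and no assumptions on connectivity, degrees or sample size. We then express $\sum_i\varepsilon_i$ through the effective resistances from each item to its nearest neighbors (Theorem 6). One consequence is that, on a large graph, a large minimum cut is enough for accuracy, however small the spectral gap.

**Notations.** The constants $c,C>0$, and those implicit in $\asymp$, depend only on $b$ and $\kappa$. Expectations are over both the utilities and the rankings. Inequalities, powers, absolute values and positive parts of vectors are taken entrywise. For $X\succeq0$ we write $\|u\|_X^2=u^\top Xu$. A *Laplacian* is the Laplacian of a graph with nonnegative edge weights. We put $K(S)=\sum_{i<k\in S}(e_i-e_k)(e_i-e_k)^\top$.

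## 2 Comparison Graph and Its Resolution

The comparison graph of [1] has Laplacian

$$
L=\sum_{j=1}^n a_jK(S_j),\qquad a_j=\frac{\ell_j}{\kappa_j(\kappa_j-1)}.
$$

For $x\in(0,\infty)^d$, let $\Phi(x)_i=\big([(L+\mathrm{diag}(1/x))^{-1}]_{ii}\big)^{1/2}$.

**Definition 1 (Resolution).** The *resolution* of the comparison graph is the positive vector $\varepsilon$ with $\Phi(\varepsilon)=\varepsilon$. We write

$$
M=\mathrm{diag}(1/\varepsilon),\qquad G=(L+M)^{-1},\qquad\text{so that}\quad G_{ii}=\varepsilon_i^2.\tag{2}
$$

**Lemma 2.** *The resolution exists, is unique, and satisfies $\varepsilon_i\le1$. The iterates of $\Phi$ converge to it geometrically. If $\Phi(x)\le Ax$ for a number $A\ge1$, then $\varepsilon\le A^2x$.*

Here is an informal reading of (2). Suppose the error at item $k$ is of size $\varepsilon_k$. With probability of order $\varepsilon_k$, the utility $\theta_k^*$ lies within $\varepsilon_k$ of an end of $[-b,b]$. The constraint then holds the estimate in place from one side, like a spring of stiffness $\varepsilon_k^{-2}$. On average, each item adds a stiffness $1/\varepsilon_k$ to the Laplacian. Equation (2) requires the resulting variances to be the ones we started from.

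## 3 Main Results

### 3.1 Upper Bound on the Average-Case Error

**Theorem 3.** *For any offered sets and separator positions, any $0<B\le2b$ and $q\in\{1,2\}$, the rank-breaking estimator (1) satisfies*

$$
\mathbb E\sum_{i=1}^d|\widehat\theta_i-\theta_i^*|^q\;\le\;C\Big(\sum_{i=1}^d\varepsilon_i^q+d\,|B-b|^q\Big).
$$

The estimator does not use $\varepsilon$. The second term shows that $b$ needs to be known only to the accuracy at which one hopes to estimate a typical utility. The proof is in Sections 7.2 and 7.3.

### 3.2 Optimality among All Estimators

**Theorem 4.** *Let $\widetilde\theta$ be any estimator, which may use the prior and the complete rankings $\sigma_1,\dots,\sigma_n$. For every item $i$,*

$$
\mathbb P\big(|\widetilde\theta_i-\theta_i^*|\ge c\,\varepsilon_i\big)\ge\tfrac18 .
$$

The proof is in Section 7.4. For $B=b$ and $q\in\{1,2\}$, the two theorems give

$$
\mathbb E\|\widehat\theta-\theta^*\|_q^q\;\asymp\;\inf_{\widetilde\theta}\mathbb E\|\widetilde\theta-\theta^*\|_q^q\;\asymp\;\sum_{i=1}^d\varepsilon_i^q .\tag{3}
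$$

Thus, on every design, the convex program (1) is within a constant factor of the Bayes estimator computed from complete rankings.

### 3.3 The Effect of Centering

Let $\Pi=I-\mathbf 1\mathbf 1^\top/d$. Let $\widehat\theta^\circ$ maximize $\mathcal L_{\rm RB}$ over $\Omega_b=\{\theta\in[-b,b]^d:\sum_i\theta_i=0\}$, as in [1].

**Corollary 5.** *Let $B=b$.*

*(a) We have $\mathbb E\|\Pi\widehat\theta-\Pi\theta^*\|_2^2\le C\sum_i\varepsilon_i^2$. Every estimator satisfies $\mathbb E\|\widetilde\theta-\Pi\theta^*\|_2^2\ge c\sum_i\varepsilon_i^2-b^2/3$.*

*(b) We have $\mathbb E\|\widehat\theta^\circ-\theta^*\|_1\le C\sum_i\varepsilon_i+b\sqrt d$.*

A term of order $\sqrt d$ is unavoidable in (b), since every centered vector is at $\ell_1$ distance at least $|\sum_i\theta_i^*|$ from $\theta^*$.

## 4 The Role of the Topology

### 4.1 The Role of Resistances and Cuts

Let $R_{ik}=(e_i-e_k)^\top L^\dagger(e_i-e_k)$ be the effective resistance, with $R_{ik}=\infty$ between different components. Let $R_i(r)$ be the $r$-th smallest of $R_{i1},\dots,R_{id}$, so that $R_i(1)=0$. Define

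$$
\delta_i=\min_{1\le r\le d}\ \max\Big\{\sqrt{R_i(r)},\ \frac1r\Big\}.
$$

**Theorem 6.** *For every comparison graph, $\varepsilon_i\le3\delta_i$ for all $i$, and $\sum_i\delta_i\le4\sum_i\varepsilon_i$. Hence the optimal expected absolute error is of order $\sum_i\delta_i$.*

The two terms in $\delta_i$ have a simple meaning. Among $r$ random utilities, the largest is about $1/r$ from $b$, so it can serve as a reference point. Comparing item $i$ with a reference point among its $r$ nearest neighbors costs $\sqrt{R_i(r)}$. The remaining items can be arbitrarily far away.

**Proposition 7.** *If every cut of the comparison graph has weight at least $m\ge1$, then $\varepsilon_i\le9\max\{m^{-1/3},1/d\}$ for all $i$.*

### 4.2 Canonical Graphs

If all the $\delta_i$ are of the same order $\delta$, then Theorem 6 and the Cauchy–Schwarz inequality give $\sum_i\varepsilon_i^2\asymp d\delta^2$. By (3), the mean squared error per item is then of order $\delta^2$.

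- **Chain.** Consecutive sets of size $\kappa$ share one item, and each set is offered $m$ times. Resistances add in series, so $R_i(r)\asymp(r-1)/m$. The mean squared error is therefore of order
$$m^{-2/3}+d^{-2}.$$
The bound of [1, Theorem 2] is of order $d^4\log d/m$ here. The Cramér–Rao bound for unbiased estimators is of order $\mathrm{Tr}(L^\dagger)/d\asymp d/m$. By Proposition 7, the chain is the worst graph with a given minimum cut, up to constants.

- **Barbell.** There are two groups of $d/2$ items. All weighted degrees are $O(m)$, and the Laplacian within each group has spectral gap of order $m\ge1$. Then $R_i(r)\asymp1/m$ for $2\le r\le d/2$, and the error is of order $m^{-1}+d^{-2}$. This holds even if the bridge between the groups is removed.

- **Square grid.** Neighbors in a $\sqrt d\times\sqrt d$ grid are compared $m$ times, where $2\le m\le d^2$. The standard resistance estimate gives $R_i(r)\asymp(\log r)/m$. The error is of order $(\log m)/m$, while the Cramér–Rao bound is of order $(\log d)/m$.

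The first two examples agree with the pattern reported in [1]: for fixed $m$ and large $d$, the order of the error does not depend on $d$, and the chain is worse.

The exponent $2/3$ relies on the jumps of the uniform density. For a smooth prior with finite Fisher information $J$, the van Trees inequality [2] bounds the risk below by $\mathrm{Tr}\,(CL+JI)^{-1}$. On a long chain this is of order $m^{-1/2}$ per item.

## 5 Related Work

Consistent rank-breakings were characterized by Azari Soufiani, Parkes and Xia [3]. Finite-sample bounds for rank-breaking in terms of the spectral gap appear in [1, 4, 5], and Shah et al. [6] give minimax bounds in terms of the Laplacian spectrum. Hendrickx, Olshevsky and Saligrama [7] identified graph resistance as the relevant quantity when each pair is compared many times. Chen [8] showed that, with enough samples, maximum likelihood matches the entrywise Cramér–Rao bound up to logarithmic factors. Further entrywise guarantees on general graphs are given in [9, 10]. All of these results treat the utilities as fixed, and none gives a small error on a chain with $d\gg m$.

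Alsan, Prasad and Tan [11] prove lower bounds on the Bayes risk of the Bradley–Terry model with Gamma priors, and compare them with an EM algorithm by simulation. Pananjady et al. [12] show that random assignment of items to vertices permits consistent estimation in permutation-based models, where the worst case does not. Wang, Shah and Ravi [13] study the box constraint as a source of bias. To our knowledge, matching Bayes risk bounds on arbitrary graphs, and the optimality of the box constraint as a regularizer, are new even for pairwise comparisons.

Several ideas in the proofs come from elsewhere.

- In homogenization theory, many small obstacles are known to act like an added zeroth-order term [14, 15].
- Equation (2) says that $\varepsilon_i$ equals the ridge leverage score $M_{ii}G_{ii}$, and Lemma 12 is an analogue of leverage score sampling [16].
- The proof of Lemma 2 follows the contraction argument for Lewis weights [17].
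- Lemmas 9 and 12 use leave-one-out estimates for resolvents, in the spirit of [18].
- Theorem 8 uses Stampacchia's truncation method, Theorem 4 adapts the van Trees argument, and Theorem 6 uses a variant of Foster's resistance identity.

## 6 Discussion

The bound on the dynamic range usually enters an analysis only to keep the objective strongly concave. When the utilities are spread over the whole range, it also stops errors from accumulating across the graph, and it does so at the optimal rate.

Our constants depend on $\kappa$ as well as $b$, so the results are sharp for bounded offer sizes, which is the regime of [1, Section 4.1]. For the program over $\Omega_b$ we obtain the sharp order only for the absolute error. Finally, the theorems concern exact solutions of the constrained program. We have not rerun the experiment in [1], where the numerical solver may have supplied regularization of its own.

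## 7 Proofs

We use three standard facts. Let $X$ be a Laplacian, $D$ a positive diagonal matrix, and $Y\succ0$.

- **(F1)** $(X+D)^{-1}$ has nonnegative entries, and $(X+D)^{-1}D\mathbf 1=\mathbf 1$.
- **(F2)** $\|w_+\|_X^2\le\langle Xw,w_+\rangle$, and hence $\|w_+\|_X\le\|w\|_X$.
- **(F3)** $[Y^{-1}]_{ii}=\max_{u\ne0}u_i^2/\|u\|_Y^2$.

Also, if $\nu$ is a random vector with independent entries, then (2) and $G\preceq M^{-1}$ give

$$
\mathbb E\,\nu^\top G\nu\le\sum_k\Big(\varepsilon_k^2\,\mathbb E\nu_k^2+\varepsilon_k(\mathbb E\nu_k)^2\Big).\tag{4}
$$

### 7.1 Proof of Lemma 2

If $x\le Ay$ with $A\ge1$, then $L+\mathrm{diag}(1/x)\succeq A^{-1}(L+\mathrm{diag}(1/y))$. Therefore $\Phi(x)\le\sqrt A\,\Phi(y)$. So $\Phi$ contracts the complete metric $\|\log x-\log y\|_\infty$ by a factor $1/2$, which gives existence, uniqueness and convergence. From $G\preceq M^{-1}$ we get $\varepsilon_i^2\le\varepsilon_i$.

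Finally, suppose that $\Phi(x)\le Ax$ and that $A_0=\max_i\varepsilon_i/x_i>1$. Then $\varepsilon=\Phi(\varepsilon)\le\sqrt{A_0}\,Ax$, so $A_0\le A^2$. ∎

### 7.2 Proof of Theorem 3

Let $\zeta(x)=\log(1+e^x)$ on $[-4b,4b]$. Extend $\zeta$ to a $C^2$ function whose second derivative is constant on each side of this interval. Then $c\le\zeta''\le1/4$, and $\zeta''$ is $1$-Lipschitz. Let $F=\sum_jF_j$ be $-\mathcal L_{\rm RB}$ with $\zeta(x)$ in place of $\log(1+e^x)$, where $F_j$ is the term of user $j$. This does not change the objective on $[-2b,2b]^d$.

We prove the following one-sided result.

**Theorem 8.** *Let $\theta$ be a function of the data such that, for every $k$,*

$$
\theta_k\le b,\qquad\text{and}\qquad\partial_kF(\theta)\le0\ \text{ if }\ \theta_k>-b.\tag{5}
$$

*Then $\mathbb E\sum_k(\theta_k-\theta_k^*)_+^q\le C\sum_k\varepsilon_k^q$ for $q\in\{1,2\}$. Symmetrically, if $\theta_k\ge-b$ for all $k$, and $\partial_kF(\theta)\ge0$ whenever $\theta_k<b$, then the same bound holds for $(\theta_k^*-\theta_k)_+$.*

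By optimality, $\partial_kF(\widehat\theta)\le0$ whenever $\widehat\theta_k>-B$. Since $F$ is invariant under shifts, $\widehat\theta-|B-b|\mathbf 1$ satisfies (5). Likewise, $\widehat\theta+|B-b|\mathbf 1$ satisfies the symmetric condition. Theorem 3 follows. ∎

### 7.3 Proof of Theorem 8

Let $T_j$ be the set of items at positions $p_{j,1},\dots,\kappa_j$ in $\sigma_j$. Put

$$
|u|_j=\max_{i,k\in T_j}|u_i-u_k|,\qquad V_j=\mathrm{span}\{e_i-e_k:i,k\in T_j\}.
$$

We need two properties of rank-breaking.

**(P1)** For all $\theta$ and $u$, the gradient $\nabla F_j(\theta)$ lies in $V_j$. The Hessian $\nabla^2F_j(\theta)$ is a Laplacian with $u^\top\nabla^2F_j(\theta)u\asymp|u|_j^2$, and

$$
\|\nabla F_j(\theta+u)-\nabla F_j(\theta)-\nabla^2F_j(\theta)u\|_2\le C|u|_j^2 .
$$

Indeed, all extracted pairs lie in $T_j$, their weights lie in $[1/\kappa,1]$, and the pairs of the first separator form a star spanning $T_j$.

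**(P2)** The vector $\xi_j=-\nabla F_j(\theta^*)$ has norm at most $C$, and has mean zero given $\theta^*$ and $T_j$.

To check the mean, condition also on the set $U$ of items remaining at a separator position, and write $w_i=e^{\theta_i^*}$. A pair $\{i,k\}\subseteq U$ is extracted with winner $i$ with probability $w_i/\sum_{l\in U}w_l$. It then contributes $\frac{w_k}{w_i+w_k}(e_i-e_k)$ to $\xi_j$, times the separator's weight. In expectation this cancels the contribution of the outcome with winner $k$.

Both properties are preserved when $F(\theta)$ and $\theta^*$ are replaced by $F(-\theta)$ and $-\theta^*$. So are the prior and the lower bound on the law of $T_j$ used below. It therefore suffices to prove the first statement of the theorem.

**A subgraph independent of the utilities.** The sets $T_j$ depend on $\theta^*$, so we first extract a part of them that does not. Each ranking of $S_j$ has probability at least $c_0/\kappa_j!$, where $c_0=e^{-2b\kappa}$. We may therefore generate the data in four steps.

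1. Draw independent unit-rate Poisson processes $\mathcal N_1,\dots,\mathcal N_d$ on $(0,\infty)$. With $E_k$ the first point of $\mathcal N_k$, set $\theta_k^*=b-2b(1-e^{-E_k})$. This variable is uniform on $[-b,b]$, and $b-\theta_k^*\le2bE_k$.
2. Independently of step 1, tag each user with probability $c_0$. For each tagged user, draw $T_j$ uniformly among the subsets of $S_j$ of the required size.
3. For each other user, draw $T_j$ from the residual law that makes the overall law of $T_j$ given $\theta^*$ correct.
4. Rank each $T_j$ independently by the PL model.

Let $\mathcal F$ be the $\sigma$-field generated by steps 1–3. Define

$$
L'=\sum_{j\text{ tagged}}a_jK(T_j),\qquad\rho_k^2=[(L'+M)^{-1}]_{kk}.
$$

The matrix $L'$ is independent of the Poisson processes. Since $L'\preceq L$ and $M\succeq I$, we have $\varepsilon_k\le\rho_k\le1$.

**Lemma 9.** *For every $k$, $\mathbb E\rho_k^8\le C\varepsilon_k^8$.*

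**A comparison point.** Let $\bar H=\mathbb E[\nabla^2F(\theta^*)\mid\mathcal F]$ and $\bar G=(\bar H+M)^{-1}$. By (P1), for all $\theta$ and $u$,

$$
\|u\|_{\bar H}^2\asymp\|u\|_{\nabla^2F(\theta)}^2\asymp\sum_j|u|_j^2,\qquad cL'\preceq\bar H\preceq CL.\tag{6}
$$

Define

$$
\phi=\bar G\sum_j\xi_j,\qquad f=\nabla F(\theta^*+\phi)+M\phi .
$$

Thus $\phi$ is the linearized error of a ridge estimator whose penalty is centered at the truth, and $f$ is the residual of the linearization.

**Lemma 10.** *We have $\mathbb E[e^{2|\phi_k|/\rho_k}\mid\mathcal F]\le C$ for every $k$, and $\mathbb E\|f\|_{\bar G}^2\le C\sum_k\varepsilon_k^2$.*

The next two lemmas treat the two faces of the box. For $t\ge0$ let

$$
N(t)=\sum_k\frac{\varepsilon_k^3}{(t+\varepsilon_k)^2},\qquad\text{so that}\quad N(0)=\sum_k\varepsilon_k,\quad\int_0^\infty N(t)\,dt=\sum_k\varepsilon_k^2 .
$$

The first lemma lifts the comparison point above the lower face at a small cost in energy.

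**Lemma 11.** *For each $t\ge0$ there is a random vector $\psi\ge0$ such that $\theta^*+\phi+\psi+t\mathbf 1\ge-b\mathbf 1$ and $\mathbb E\|\psi\|_{L+M}^2\le CN(t)$.*

The second is a Poincaré inequality for vectors that stay below the upper face. It takes the place of the spectral gap.

**Lemma 12.** *For $t\ge0$, let $o_k=(b-\theta_k^*+|\phi_k|-t)_+$ and*

$$
Z_t=\max_{0\le g\le o}\big\{2\|g\|_M^2-\|g\|_{L'}^2\big\}.
$$

*Then $\mathbb EZ_t\le CN(t)$.*

**Combining the lemmas.** Let $h=\theta-\theta^*$. Fix $t\ge0$, take $\psi$ from Lemma 11, and set

$$
g=(h-\phi-\psi-t\mathbf 1)_+ .
$$

Since $\theta\le b\mathbf 1$, we have $0\le g\le o$. If $g_k>0$, then $\theta_k>-b$ by Lemma 11. Hence (5) gives $\langle\nabla F(\theta),g\rangle\le0$.

Let $\widetilde H$ be the average of $\nabla^2F$ over the segment from $\theta^*+\phi$ to $\theta$. It is a Laplacian, and

$$
\nabla F(\theta)=\widetilde H(h-\phi-\psi-t\mathbf 1)+\widetilde H\psi+f-M\phi .
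$$

Taking the inner product with $g$ and using (F2) and (6), we obtain

$$
\|g\|_{\bar H}^2\le C\big(\|\psi\|_L+\|f\|_{\bar G}\big)\|g\|_{\bar H+M}+C\langle M|\phi|,g\rangle .
$$

Young's inequality with a small enough parameter, together with $cL'\preceq\bar H$, gives

$$
\|g\|_{L'}^2\le\|g\|_M^2+C\big(\|\psi\|_L^2+\|f\|_{\bar G}^2+\langle M|\phi|,g\rangle\big).
$$

By the definition of $Z_t$, we also have $2\|g\|_M^2\le\|g\|_{L'}^2+Z_t$. Therefore

$$
\|g\|_M^2\le Z_t+C\big(\|\psi\|_L^2+\|f\|_{\bar G}^2+\langle M|\phi|,g\rangle\big).
$$

Let $z=(h-\phi)_+$, so that $g\le(z-t\mathbf 1)_+\le g+\psi$. Lemmas 10–12 now yield

$$
\mathbb E\sum_k\frac{(z_k-t)_+^2}{\varepsilon_k}\le CN(t)+C\sum_k\varepsilon_k^2+C\,\mathbb E\sum_k\frac{|\phi_k|(z_k-t)_+}{\varepsilon_k}.\tag{7}
$$

All moments below are finite because $z_k\le2b+|\phi_k|$. By Lemmas 9 and 10, $\mathbb E|\phi_k|^{q+1}\le C\varepsilon_k^{q+1}$ for $q\in\{1,2\}$. We claim that

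$$
\mathbb E\sum_k\frac{z_k^{q+1}}{\varepsilon_k}\le C\sum_k\varepsilon_k^q+C\,\mathbb E\sum_k\frac{|\phi_k|z_k^q}{\varepsilon_k}.\tag{8}
$$

For $q=1$, take $t=0$ in (7). For $q=2$, integrate (7) over $t\in[0,2b]$ and use

$$
\int_0^{2b}(z_k-t)_+^2\,dt\ge\tfrac13\big(z_k^3-|\phi_k|^3\big).
$$

By Young's inequality, the last term of (8) is at most half the left side plus $C\sum_k\varepsilon_k^q$. Since $h_+\le z+|\phi|$, it follows that

$$
\mathbb E\sum_k\frac{(h_k)_+^{q+1}}{\varepsilon_k}\le C\sum_k\varepsilon_k^q .
$$

The inequality $x^q\le\varepsilon_k^q+x^{q+1}/\varepsilon_k$ for $x\ge0$ completes the proof. ∎

#### 7.3.1 Proof of Lemma 9

Write $L'=\sum_jX_j$, where $X_j=a_jK(T_j)$ if $j$ is tagged and $X_j=0$ otherwise. These matrices are independent. Since $a_j\kappa_j\le1$, they satisfy $0\preceq X_j\preceq I\preceq M$. Since $|T_j|\ge2$, we have $\mathbb EL'\succeq c_0\kappa^{-2}L$.

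Fix $Y\succeq I$, and let $X$ be random with $0\preceq X\preceq I$. Put

$$
\gamma=[Y^{-1}]_{kk},\qquad x=[Y^{-1}XY^{-1}]_{kk}/\gamma\in[0,1].
$$

For $0\preceq W\preceq I$ we have $I-W\preceq(I+W)^{-1}\preceq I-W/2$. Apply the upper bound to $W=Y^{-1/2}XY^{-1/2}$, and the lower bound to $\mathbb EW/8$. This gives

$$
\mathbb E\,[(Y+X)^{-1}]_{kk}^4\le\gamma^4\,\mathbb E(1-x/2)^4\le\gamma^4(1-\mathbb Ex/2)\le\gamma^4(1-\mathbb Ex/8)^4\le[(Y+\mathbb EX/8)^{-1}]_{kk}^4 .
$$

Use this to replace $X_j$ by $\mathbb EX_j/8$, one $j$ at a time, conditioning on the other terms. We obtain

$$
\mathbb E\rho_k^8\le[(M+\mathbb EL'/8)^{-1}]_{kk}^4\le CG_{kk}^4=C\varepsilon_k^8.\qquad∎
$$

#### 7.3.2 Proof of Lemma 10

We work conditionally on $\mathcal F$, so that the users are independent. By (6), $\bar G_{kk}\le C\rho_k^2$. For $y\in V_j$ we have $|\langle y,u\rangle|\le C\|y\|_2|u|_j$. Together with (6), this has two consequences:

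$$
\sum_j\langle\bar Gy,\xi_j\rangle^2\le C\|\bar Gy\|_{\bar H}^2\le C\|y\|_{\bar G}^2\quad\text{for all }y\in\mathbb R^d,\tag{9}
$$

$$
\Big\|\sum_jy_j\Big\|_{\bar G}^2\le C\sum_j\|y_j\|_2^2\quad\text{whenever }y_j\in V_j.\tag{10}
$$

The second follows by testing against $u$ with $\|u\|_{\bar H+M}=1$.

By (P2), (9) and Hoeffding's lemma, $\langle y,\phi\rangle$ is centered and sub-Gaussian with variance proxy $C\|y\|_{\bar G}^2$. Taking $y=e_k$ proves the first claim.

Let $\tau_j=\max_{i,k\in T_j}\|e_i-e_k\|_{\bar G}^2$. Since

$$
\|e_i-e_k\|_{\bar G}^2=(\bar G_{ii}-\bar G_{ki})+(\bar G_{kk}-\bar G_{ik}),
$$

we have $\tau_j\le2\max_i|\bar Ge_i|_j$. Hence

$$
\sum_j\tau_j^2\le4\sum_i\sum_j|\bar Ge_i|_j^2\le C\sum_i\|\bar Ge_i\|_{\bar H}^2\le C\,\mathrm{Tr}\,\bar G\le C\sum_k\rho_k^2.\tag{11}
$$

Let $\Delta_j=\nabla^2F_j(\theta^*)-\mathbb E[\nabla^2F_j(\theta^*)\mid\mathcal F]$. Then $\Delta_ju\in V_j$ and $\|\Delta_ju\|_2\le C|u|_j$. Because $\sum_j\xi_j=(\bar H+M)\phi$, property (P1) gives

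$$
f=\sum_jr_j+\sum_j\Delta_j\bar G\xi_j+\sum_{j\ne j'}\Delta_j\bar G\xi_{j'},\qquad r_j\in V_j,\quad\|r_j\|_2\le C|\phi|_j^2 .
$$

We show that each of the three sums has expected squared $\bar G$-norm at most $C\sum_j\tau_j^2$.

For the first sum, use (10) and the sub-Gaussian bound $\mathbb E|\phi|_j^4\le C\tau_j^2$.

For the second, note that $\|y\|_{\bar G}^2\le C\tau_j\|y\|_2^2$ for $y\in V_j$. By Cauchy–Schwarz, $|\bar G\xi_j|_j\le C\tau_j$, and (10) applies.

In the third sum, two terms with different unordered index pairs are orthogonal in expectation. This is because some index occurs only once, and its factor is centered. The expected squared norm is therefore at most

$$
2\sum_{j\ne j'}\mathbb E\|\Delta_j\bar G\xi_{j'}\|_{\bar G}^2\le C\sum_j\tau_j\,\mathbb E\sum_{j'}|\bar G\xi_{j'}|_j^2\le C\sum_j\tau_j^2 .
$$

The last step is (9), applied to $y=e_i-e_k$ for $i,k\in T_j$.

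The second claim now follows from (11) and Lemma 9. ∎

#### 7.3.3 Proof of Lemma 11

Let $\nu_k=\varepsilon_k^{-2}(|\phi_k|-t-b-\theta_k^*)_+$ and $\psi=G\nu$. By (F1), $\psi_k\ge\varepsilon_k^2\nu_k\ge0$, which gives the required inequality. Moreover, $\|\psi\|_{L+M}^2=\nu^\top G\nu$.

Since $x_+^2\le e^{2x}$, Lemma 10 gives $\mathbb E[\nu_k^2\mid\mathcal F]\le\bar\nu_k^2$, where

$$
\bar\nu_k=C\rho_k\varepsilon_k^{-2}e^{-(t+b+\theta_k^*)/\rho_k}.
$$

The entries of $G$ are nonnegative, so Cauchy–Schwarz gives $\mathbb E[\nu^\top G\nu\mid\mathcal F]\le\bar\nu^\top G\bar\nu$.

Given $L'$, the variables $\bar\nu_k$ are independent. Integrating over the uniform variable $\theta_k^*$,

$$
\mathbb E[\bar\nu_k\mid L']\le C\rho_k^2\varepsilon_k^{-2}e^{-t/\rho_k},\qquad\mathbb E[\bar\nu_k^2\mid L']\le C\rho_k^3\varepsilon_k^{-4}e^{-2t/\rho_k}.
$$

Now apply (4), together with $\rho_k\ge\varepsilon_k$ and $e^{-t/\rho_k}\le\rho_k/(t+\varepsilon_k)$. We get

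$$
\mathbb E[\nu^\top G\nu\mid L']\le C\sum_k\frac{\rho_k^6}{\varepsilon_k^3(t+\varepsilon_k)^2}.
$$

Lemma 9 finishes the proof. ∎

#### 7.3.4 Proof of Lemma 12

Let $g$ attain the maximum, and put $y=g^2$. Then $Z_t\le2\cdot\mathbf 1^\top My$.

If $g_k>0$, this coordinate can be decreased, so optimality gives $(L'g)_k\le2(Mg)_k$. Also $g_k^2-g_l^2\le2g_k(g_k-g_l)$, which implies $(L'y)_k\le2g_k(L'g)_k$ for every $k$. Together these give $L'y\le4My$. For any nonnegative diagonal matrix $D$, it follows that

$$
(L'+M+D)y\le5My+Do^2.\tag{12}
$$

We apply (12) repeatedly, with independent matrices $D$ supported on items near the upper face. Condition on $L'$, and set

$$
x_k=20\rho_k^2/\varepsilon_k,\qquad\pi_k=1-e^{-x_k}.
$$

For $s=1,2,\dots$, let $D_s$ be the diagonal matrix whose $k$-th entry is $20/(\varepsilon_k\pi_k)$ if $\mathcal N_k$ has a point in $((s-1)x_k,sx_k]$, and zero otherwise. All these entries are independent, and $\mathbb ED_s=20M$. Put

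$$
G_s=(L'+M+D_s)^{-1},\qquad W_s=MG_s .
$$

By (F1), $W_s$ has nonnegative entries and $\mathbf 1^\top W_s\le\mathbf 1^\top$. We claim that

$$
\mathbb E[\mathbf 1^\top W_s]\le\tfrac1{10}\mathbf 1^\top.\tag{13}
$$

Fix $k$, and write $\lambda=20/(\varepsilon_k\pi_k)$. Let $Y$ be the matrix $G_s$ computed with $(D_s)_{kk}$ set to zero. It is independent of $(D_s)_{kk}$, and $Y_{kk}\le\rho_k^2$. The Sherman–Morrison formula gives $(G_s)_{ik}=Y_{ik}/(1+(D_s)_{kk}Y_{kk})$. Therefore

$$
\mathbb E[(G_s)_{ik}\mid Y]=Y_{ik}\frac{1+(1-\pi_k)\lambda Y_{kk}}{1+\lambda Y_{kk}},\qquad
\mathbb E[(G_sD_s)_{ik}\mid Y]=Y_{ik}\frac{20/\varepsilon_k}{1+\lambda Y_{kk}}.
$$

Here $(1-\pi_k)\lambda Y_{kk}\le x_k/(e^{x_k}-1)\le1$. Hence $\mathbb E(G_sM)_{ik}\le\frac1{10}\mathbb E(G_sD_s)_{ik}$. Summing over $k$ and using $G_sD_s\mathbf 1\le\mathbf 1$ proves (13).

By (12), $My\le5W_sMy+W_sD_so^2$ for every $s$. Iterating $J$ times gives

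$$
\mathbf 1^\top My\le\sum_{s=1}^J5^{s-1}\mathbf 1^\top W_1\cdots W_sD_so^2+5^J\mathbf 1^\top W_1\cdots W_JMo^2.\tag{14}
$$

The matrices in (14) are $\mathcal F$-measurable, and $\mathbb E[o_k^2\mid\mathcal F]\le C$. By independence and (13), the expectation of the last term tends to zero as $J\to\infty$.

If $(D_s)_{kk}>0$, then $b-\theta_k^*\le2bsx_k$. Note that $x_k\ge\rho_k\ge\varepsilon_k$, and that

$$
(v-t)_+^2\le\frac{(v+\varepsilon_k)^4}{(t+\varepsilon_k)^2}\quad\text{for }v\ge0 .
$$

So on the event $(D_s)_{kk}>0$, Lemma 10 gives

$$
\mathbb E[o_k^2\mid\mathcal F]\le\frac{C(sx_k)^4}{(t+\varepsilon_k)^2}.
$$

This bound depends only on $L'$. Independence and (13) also give

$$
\mathbb E[\mathbf 1^\top W_1\cdots W_sD_s]\le10^{-(s-1)}\,\mathbb E[\mathbf 1^\top D_s]=20\cdot10^{-(s-1)}\,\mathbf 1^\top M .
$$

Substituting both bounds into (14), we obtain

$$
\mathbb E[Z_t\mid L']\le C\sum_{s\ge1}2^{-s}s^4\sum_k\frac{x_k^4}{\varepsilon_k(t+\varepsilon_k)^2}.
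$$

By Lemma 9, $\mathbb Ex_k^4\le C\varepsilon_k^4$, and the result follows. ∎

### 7.4 Proof of Theorem 4

We reveal a random set of items near the boundary, so that the prior on the other items has finite Fisher information. We then shift the utilities along a direction that vanishes on the revealed set.

Let $w_k=3b\varepsilon_k/20$ and $\chi_k(x)=\min\{1,(b-|x|)_+/w_k\}$. Given $\theta^*$, put each item $k$ in a set $A$ with probability $1-\chi_k(\theta_k^*)^2$, independently of the other items and of the rankings. The events $\{k\in A\}$ are independent, with probabilities $2w_k/(3b)=\varepsilon_k/10$.

Given $A$, the utilities remain independent. For $k\notin A$, the density of $\theta_k^*$ is

$$
f_k=\frac{\chi_k^2}{2b(1-\varepsilon_k/10)},\qquad\text{and}\qquad\int\big((\sqrt{f_k})'\big)^2\le\frac C{\varepsilon_k}.\tag{15}
$$

Let $u=Ge_i/\varepsilon_i$. Then $u\ge0$, $u_i=\varepsilon_i$ and $\|u\|_{L+M}=1$. Put $\nu_k=\mathbb I_{\{k\in A\}}u_k/\varepsilon_k^2$ and $\psi=G\nu$. By (4),

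$$
\mathbb E\|\psi\|_{L+M}^2\le\big(\tfrac1{10}+\tfrac1{100}\big)\|u\|_M^2\le\tfrac18 .
$$

So $\|\psi\|_{L+M}\le1/2$ with probability at least $1/2$. Condition on such a set $A$, and let $v=(u-\psi)_+$. By (F1), (F2) and (F3) respectively,

$$
v=0\ \text{ on }A,\qquad\|v\|_{L+M}\le\tfrac32,\qquad v_i\ge\tfrac12\varepsilon_i .
$$

Let $I(\theta)$ be the Fisher information of the complete rankings. Each sequential choice of user $j$ contributes to $v^\top I(\theta)v$ an expected variance of $v$ under a distribution on $S_j$. Hence $v^\top I(\theta)v\le C\|v\|_L^2$.

Let $p(\theta,\sigma)$ be the joint density of the utilities and the rankings, given $A$. Its square root is absolutely continuous in the direction $v$, and by (15),

$$
\|\partial_v\sqrt p\|_{L^2}^2=\sum_{k\notin A}v_k^2\int\big((\sqrt{f_k})'\big)^2+\tfrac14\,\mathbb E[v^\top I(\theta^*)v\mid A]\le C\|v\|_{L+M}^2\le C .
$$

The cross terms vanish because scores have mean zero.

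The total variation distance between two densities is at most the $L^2$ distance between their square roots. So for a small enough constant $\eta>0$, the conditional laws of $(\theta^*,\sigma)$ and $(\theta^*+\eta v,\sigma)$ are within $1/2$ in total variation.

Let $X=\widetilde\theta_i-\theta_i^*$. The conditional laws of $X$ and $X-\eta v_i$ are then also within $1/2$. The events $\{|X|<\eta v_i/2\}$ and $\{|X-\eta v_i|<\eta v_i/2\}$ are disjoint, so the first has conditional probability at most $3/4$. Averaging over $A$ gives $\mathbb P(|X|\ge\eta\varepsilon_i/4)\ge1/8$. ∎

### 7.5 Proof of Corollary 5

The upper bound in (a) holds because $\Pi$ is an orthogonal projection. For the lower bound, note that

$$
\|\widetilde\theta-\Pi\theta^*\|_2^2\ge\|\Pi\widetilde\theta-\theta^*\|_2^2-\frac1d\Big(\sum_i\theta_i^*\Big)^2,
$$

and apply Theorem 4 to $\Pi\widetilde\theta$.

For (b), there is a Lagrange multiplier $\mu$ such that $\widehat\theta^\circ$ minimizes $F(\theta)+\mu\sum_i\theta_i$ over $[-b,b]^d$. If $\mu\ge0$, then $\widehat\theta^\circ$ satisfies (5). If $\mu<0$, it satisfies the symmetric condition.

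Let $h=\widehat\theta^\circ-\theta^*$. Apply each half of Theorem 8 on the corresponding event, replacing $\widehat\theta^\circ$ off that event by $-b\mathbf 1$ or $b\mathbf 1$ respectively. This gives

$$
\mathbb E\min\{\|h_+\|_1,\|(-h)_+\|_1\}\le C\sum_i\varepsilon_i .
$$

Finally, $\|h\|_1$ equals twice this minimum plus $|\sum_i\theta_i^*|$, and $\mathbb E|\sum_i\theta_i^*|\le b\sqrt d$. ∎

### 7.6 Proof of Theorem 6

Within each component, $\sqrt{R_{ik}}$ is a metric and $|u_i-u_k|\le\sqrt{R_{ik}}\,\|u\|_L$.

Let $r$ attain the minimum in $\delta_i$, and let $U$ consist of the $r$ items nearest to $i$. Then $1/r\le\delta_i$. By the triangle inequality, $\delta_k\le2\delta_i$ for $k\in U$. Hence, for every $u$,

$$
|u_i|\le\delta_i\|u\|_L+\Big(\frac1r\sum_{k\in U}u_k^2\Big)^{1/2}\le\delta_i\|u\|_L+\sqrt2\,\delta_i\Big(\sum_k\frac{u_k^2}{\delta_k}\Big)^{1/2}\le\sqrt3\,\delta_i\|u\|_{L+\mathrm{diag}(1/\delta)} .
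$$

By (F3), $\Phi(\delta)\le\sqrt3\,\delta$. Lemma 2 gives $\varepsilon\le3\delta$.

For the converse, let $Q=GM$. It is a stochastic matrix by (F1), it vanishes between components, and $Q_{ik}\le\sqrt{G_{ii}G_{kk}}/\varepsilon_k=\varepsilon_i$. Let $\bar R_i=\sum_kQ_{ik}R_{ik}$, where the sum is over the component of $i$.

By Markov's inequality, the set $\{k:R_{ik}\le2\bar R_i\}$ carries at least half the mass of row $i$ of $Q$. It therefore has at least $1/(2\varepsilon_i)$ elements, so

$$
\delta_i\le\sqrt{2\bar R_i}+2\varepsilon_i.\tag{16}
$$

The matrix $M-MGM=MGL$ is the Laplacian with edge weights $Q_{ik}/\varepsilon_i$. Both $MG$ and $I-LL^\dagger$ have nonnegative entries. Consequently

$$
\sum_i\frac{\bar R_i}{\varepsilon_i}=2\,\mathrm{Tr}(MGLL^\dagger)\le2\,\mathrm{Tr}(MG)=2\sum_i\varepsilon_i .
$$

Cauchy–Schwarz now gives $\sum_i\sqrt{2\bar R_i}\le2\sum_i\varepsilon_i$. Summing (16) over $i$ completes the proof. ∎

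### 7.7 Proof of Proposition 7

Given $u$, sort the absolute values of its entries as $v_1\ge\dots\ge v_d$. The square of a sum of nonnegative gaps is at least the sum of their squares. Each gap $v_s-v_{s+1}$ is crossed by edges of total weight at least $m$. Therefore

$$
\|u\|_L^2\ge m\sum_s(v_s-v_{s+1})^2 .
$$

Let $r=\min\{d,\lceil m^{1/3}\rceil\}$, so that $r^3\le8m$. Then

$$
v_1=(v_1-v_r)+v_r\le\sqrt{\frac rm}\,\|u\|_L+\frac{\|u\|_2}{\sqrt r}\le\Big(\frac rm+\frac1{r^2}\Big)^{1/2}\|u\|_{L+rI}\le\frac3r\|u\|_{L+rI}.
$$

By (F3), $\Phi(\mathbf 1/r)\le3\cdot\mathbf 1/r$. Lemma 2 gives $\varepsilon_i\le9/r$. ∎
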